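# Small Losses in Online MDPs: What Is the Exact Price of Bandit Feedback?

Claude

*Autonomous unpublished manuscript*

## Abstract

In both the experts problem and the adversarial bandit problem, a learner can stay within a factor $1+\epsilon$ of the best action's loss, up to an additive constant that does not depend on the horizon. Chandrasekaran and Tewari obtained guarantees of this kind for communicating MDPs with full information. How much of them survives under bandit feedback? We determine the best possible factor $\rho(M)$ for every finite communicating MDP $M$, by giving an algorithm and a matching lower bound. Its logarithm is the largest cutoff rate in a family of noisy channels. These channels take a policy to the part of the MDP, and the phase, in which it settles. For deterministic transitions, $\rho(M)$ is the largest number of policies that eventually never meet. For stochastic transitions it need not be an integer, even with three states. Horizon-free regret sublinear in the best policy's loss is possible exactly when $\rho(M)=1$.

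## 1 Introduction

We consider an agent that acts for $T$ steps, without resets, in a Markov decision process with known transitions. An oblivious adversary chooses the losses. The agent is compared with the best stationary policy in hindsight, whose loss we denote by $L^*$.

Even-Dar et al. (2009) introduced this problem under a mixing assumption. Chandrasekaran and Tewari (2023) studied the larger class of *communicating* MDPs with full information. They proved $O(\sqrt{L^*})$ regret when the transitions are deterministic, and also when some state has a "do nothing" action. These bounds do not involve $T$. With the perturbation parameter held fixed, their analysis bounds the agent's loss by
$$(1+\epsilon)L^*+O(1/\epsilon).$$
Bandits without state admit the same guarantee (Lykouris et al., 2018). So neither communicating structure nor bandit feedback, taken alone, forces a factor larger than one in front of $L^*$.

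Together they raise the worst-case regret from $\sqrt T$ to about $T^{2/3}$ (Dekel et al., 2014). One might expect the horizon-free bounds to carry over too, with a worse exponent. We show that this depends on the MDP. In general the price is a multiplicative factor, which we compute exactly (see Table 1).

| | No state | Ergodic | Communicating |
|---|---|---|---|
| Full information | $1$ | $1$ | $1$ |
| Bandit feedback | $1$ | $1$ **(this paper)** | $\rho(M)$ **(this paper)** |

*Table 1: The best factor in front of $L^*$ when the additive term may not depend on $T$. "Ergodic" means that the MDP is communicating and every policy has a single, aperiodic recurrent class. The top right entry holds under the assumptions of Chandrasekaran and Tewari.*

### 1.1 Our Contributions

We define a number $\rho(M)\in[1,|S|]$ by an explicit formula, equation (3). For every communicating MDP we give a bandit algorithm with loss at most $(\rho(M)+\epsilon)L^*$ plus a constant (Theorem 4.1). It knows neither $T$ nor $L^*$, and it needs no "do nothing" action. We then prove that no factor below $\rho(M)$ is possible, even if the agent sees the losses of all actions at its current state (Theorem 5.1). Finally, we evaluate $\rho(M)$ for deterministic and for aperiodic MDPs, and we show that the cutoff rate of every finite channel occurs in some MDP (Section 6).

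These results concern guarantees that are uniform in the horizon. The lower bound uses horizons of tower type, so it does not rule out regret bounds containing $\log T$ factors. The algorithm is not computationally efficient.

## 2 Related Work

Earlier bandit guarantees for MDPs without resets are stated in terms of $T$. Neu et al. (2014) obtained $\tilde O(\sqrt T)$ regret for mixing MDPs whose stationary probabilities are bounded below. For deterministic MDPs, Arora et al. (2012) obtained the exponent $3/4$ and Dekel and Hazan (2013) obtained $2/3$. Dai et al. (2022) reached $2/3$ for communicating MDPs with a "do nothing" action. The matching lower bound comes from bandits with switching costs (Dekel et al., 2014), where Gan (2026) has settled the logarithmic factor.

Small-loss bounds are known for bandits (Allenberg et al., 2006; Lykouris et al., 2018) and for episodic MDPs (Lee et al., 2020). Coşa and Eliáš (2025) obtain regret $O(\mathrm{OPT}^{2/3})$ when combining heuristics for metrical task systems. Their access to the heuristics is of bandit type, but they see the whole cost function.

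We borrow several tools. Making an algorithm order-invariant by Ramsey's theorem is a classical method (Moran et al., 1985), and we round probabilities as Alon et al. (2019) do. Jakobsen (2015) and Jakobsen et al. (2016) showed that tower-type time scales can hide from a player how many events it has missed. Our algorithm uses importance-weighted exponential weights (Auer et al., 2002), occupancy measures (Zimin and Neu, 2013), and resampling at a rate proportional to the loss (Geulen et al., 2010). The cutoff rate comes from sequential decoding (Gallager, 1968; Arıkan, 1996).

## 3 Preliminaries

An MDP $M$ has finite sets $S$ of states and $A$ of actions, transition probabilities $P(s,a,s')$, and a start state $s_1$. We assume it is *communicating*: every state can be reached from every other with positive probability. We also treat as part of $M$ a finite nonempty class $\Pi$ of stationary policies, and we write $k=|\Pi|$. The main case is the class of all deterministic stationary policies.

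The adversary fixes losses $\ell_1,\dots,\ell_T:S\times A\to[0,1]$ in advance. At step $t$ the agent sees $s_t$, picks $a_t$, and observes $\ell_t(s_t,a_t)$. It may randomize and use its whole history. Let $L(\mathcal A)$ and $L^\pi$ be the expected total losses of an algorithm $\mathcal A$ and a policy $\pi$, both started at $s_1$. Let $L^*=\min_{\pi\in\Pi}L^\pi$.

A factor $r\ge0$ is *achievable* if there is a constant $B$ such that, for every $T$, some algorithm satisfies $L(\mathcal A)\le rL^*+B$ on all loss sequences of length $T$. Constants hidden by $O(\cdot)$ depend only on $M$, and in Section 5 also on $r$.

### 3.1 Preliminaries on Phases and Regions

Two policies can follow the same cycle and never meet, so we keep track of time modulo $N=|S|!$. A *node* is a state together with a *phase* in $\mathbb Z_N$. At time $t$ the agent is at the node $(s_t,t\bmod N)$. A *pair* $e$ is a node together with an action. We regard $\ell_t$ as a function on pairs that vanishes outside phase $t\bmod N$.

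The nodes reachable from $(s_1,1)$ can all reach each other. Indeed, any walk from $s_1$ extends to a closed walk, and $N$ repetitions of it restore the phase. Uniformly random actions therefore lead from any such node to any other in expected time at most a constant $\Delta$.

The period of every recurrent class of every policy divides $N$. So, for a pair $e$ of phase $i$, the probability that $\pi$ uses $e$ at time $t$ converges geometrically along $t\equiv i \pmod N$. Call the limit $\mu_\pi(e)$. There is then a constant $c_0$ such that, for all $T$, all losses and all $\pi\in\Pi$,
$$\Big|L^\pi-\sum_{t=1}^T\langle\mu_\pi,\ell_t\rangle\Big|\le c_0. \tag{1}$$
The vector $\mu_\pi$ has mass one in each phase, and it conserves flow:
$$\sum_{a}\mu_\pi((s',i+1),a)=\sum_{s,a}\mu_\pi((s,i),a)\,P(s,a,s'). \tag{2}$$

For a nonempty $U\subseteq\Pi$, let $E_U$ be the union of the supports of $\mu_\pi$ over $\pi\in U$. Form a graph on the nodes occurring in $E_U$. It has an arc $x\to x'$ whenever some $(x,a)\in E_U$ leads to $x'$ with positive probability. By (2) this graph is the support of a circulation, so its weakly connected components are strongly connected. We call them the *regions* of $U$ and denote the set of regions by $\mathcal C_U$. An agent can leave a region only by using a pair outside $E_U$. Every region contains all phases, so $|\mathcal C_U|\le|S|$.

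For $\pi\in U$, let $w_\pi(C)$ be the mass that $\mu_\pi$ gives to region $C$ in one phase. By (2) it does not depend on the phase. Thus $w_\pi$ is a probability distribution on $\mathcal C_U$, and $\pi\mapsto w_\pi$ is a channel. Define
$$\rho_U=\max_{q}\Bigg[\sum_{C\in\mathcal C_U}\Big(\sum_{\pi\in U}q_\pi\sqrt{w_\pi(C)}\Big)^2\Bigg]^{-1},\qquad \rho(M)=\max_{\emptyset\ne U\subseteq\Pi}\rho_U, \tag{3}$$
where $q$ ranges over distributions on $U$. The number $\ln\rho_U$ is the *cutoff rate* of the channel. We write $\rho$ for $\rho(M)$.

**Theorem 3.1.** *For every communicating MDP, the infimum of the achievable factors is $\rho(M)$.*

This follows from Theorems 4.1 and 5.1. We will need the dual form of (3).

**Lemma 3.2.** *We have $1\le\rho_U\le|\mathcal C_U|$. Moreover, there is a distribution $b_U$ on $\mathcal C_U$ such that*
$$\Big(\sum_C\sqrt{b_U(C)\,w_\pi(C)}\Big)^2\ge\frac1\rho\qquad\text{for all }\pi\in U.$$

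*Proof.* Let $v$ be the point of least Euclidean norm in the convex hull of the unit vectors $\sqrt{w_\pi}$, so that $\|v\|^2=1/\rho_U$. Then $\|v\|\le1$. The entries of $v$ sum to at least one, so $\|v\|^2\ge1/|\mathcal C_U|$. Minimality gives $\langle v,\sqrt{w_\pi}\rangle\ge\|v\|^2$ for all $\pi\in U$. Take $b_U(C)=v(C)^2/\|v\|^2$. ∎

Let $b_{\min}$ and $w_{\min}$ be the smallest positive values of $b_U(C)$ and $w_\pi(C)$, over all $U$, $C$ and $\pi$.

## 4 The Algorithm

### 4.1 Algorithm Sketch

Suppose that losses arrive in region $C$ at an unknown rate $\theta(C)$, and that the agent takes a share $b(C)$ of its own loss there. Its overall loss rate is the harmonic mean $1/\sum_C b(C)/\theta(C)$. A policy pays the arithmetic mean $\sum_Cw_\pi(C)\theta(C)$. For $b=b_U$, Cauchy–Schwarz and Lemma 3.2 bound the ratio of these means by $\rho$.

The algorithm therefore makes *visits* to regions drawn from $b_U$. It leaves each region after a roughly exponential amount of loss. Inside a region it can mix policies without travelling, so it runs a bandit algorithm there. Mixing requires a small weight on every policy that uses the region, which is expensive if one of them has very large losses. Such a policy is *accused* and temporarily removed from $U$, and the regions are recomputed.

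**Theorem 4.1.** *For every sufficiently small $\epsilon>0$ with $1/\epsilon$ an integer, Algorithm 2 satisfies*
$$L(\mathcal A)\le(\rho(M)+O(\epsilon))\,L^*+\epsilon^{-O(1)}$$
*for every horizon and every loss sequence.*

### 4.2 Visiting a region

Fix $U$ and $C\in\mathcal C_U$, and let $U_C=\{\pi\in U:w_\pi(C)>0\}$. For $\pi\in U_C$, let $\nu_\pi^C$ be the restriction of $\mu_\pi$ to $C$, divided by $w_\pi(C)$. We drop the superscript in this subsection. For a distribution $p$ on $U_C$, put $\nu_p=\sum_\pi p_\pi\nu_\pi$. To *follow* $p$ is to choose action $a$ at node $x$ with probability proportional to $\nu_p(x,a)$. Let $\gamma=\epsilon^4$.

**Lemma 4.2.** *There is an $H\le\epsilon^{-O(1)}$ with the following property. Suppose that all $p_\pi\ge\gamma/k$, and that the agent is in $C$ at time $u$ and then follows $p$, using pairs $e_u,e_{u+1},\dots$. Let each $h_t$ be a fixed $[0,1]$-valued function on pairs that vanishes outside phase $t\bmod N$. Then every stopping time $\sigma\in[u,T]$ satisfies*
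$$\Big|\mathbb E\sum_{t=u}^{\sigma}\big(h_t(e_t)-\langle\nu_p,h_t\rangle\big)\Big|\le H.$$

*Proof.* The chain $(e_t)$ is irreducible on the pairs of $E_U$ in $C$. By (2), $\nu_p$ is invariant. The period is exactly $N$, because a recurrent state of a policy has closed walks of length $jN$ for all large $j$.

The transition graph does not depend on $p$, and its positive probabilities are $\Omega(\gamma)$. Hence, for a fixed $j$, all $jN$-step probabilities between pairs of equal phase are at least $\gamma^{O(1)}$. The resulting geometric mixing shows that
$$\phi_t(e)=\sum_{i=t+1}^T\big(\mathbb E[h_i(e_i)\mid e_t=e]-\langle\nu_p,h_i\rangle\big)$$
is at most $\gamma^{-O(1)}$ in absolute value. Now apply optional stopping to the martingale $\sum_{i=u}^t\big(h_i(e_i)-\langle\nu_p,h_i\rangle\big)+\phi_t(e_t)$. ∎

Assume $\epsilon\le1/4$, and set
$$G=\frac{2k}{\gamma},\quad \zeta=\frac{\epsilon}{G^2},\quad \Lambda=\frac{\zeta^{-1}\ln k+2k+1}{\gamma},\quad \eta=\frac{\epsilon}{\gamma\Lambda},\quad m=\frac{kH/\gamma+\Delta+1}{\epsilon}.$$
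Note that $\eta\le\epsilon$, that $1/\Lambda=\epsilon^3\eta$, and that $m/\eta\le\epsilon^{-O(1)}$.

> **Algorithm 1: Visit$(U,C)$**
>
> 1. Take uniformly random actions until the current node lies in $C$. Set $Y_\pi=0$ for all $\pi\in U_C$.
> 2. Let $\hat p_\pi\propto e^{-\zeta Y_\pi}$ and $p=(1-\gamma)\hat p+\gamma\cdot\mathrm{Uniform}(U_C)$.
> 3. Play one *batch*: follow $p$ until the loss of this batch is at least $m$.
> 4. Add $y_\pi=\frac1m\sum_{t\in\text{batch}}\ell_t(e_t)\,\nu_\pi(e_t)/\nu_p(e_t)$ to each $Y_\pi$.
> 5. If some $Y_\pi\ge\Lambda$, accuse one such $\pi$ and stop.
> 6. Toss a coin. With probability $e^{-\eta}$ return to step 2, and otherwise stop.

**Lemma 4.3.** *Condition on the history before a visit to $C$ that starts at time $u\le T$. Let the visit occupy steps $u,\dots,\tau'-1$, where $\tau'=T+1$ if the horizon cuts it off. For $\pi\in U_C$, write $F[u,t)=\sum_{u\le i<t}\langle\nu_\pi,\ell_i\rangle$. Then:*

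*(a) The expected loss of the visit is at most $(1+4\epsilon)m/\eta$.*

*(b) For $u\le t\le T$,*
$$\Pr[\tau'>t]+\Pr[\text{some policy is accused}]\ \ge\ e^{-4\epsilon}\exp\Big(-\frac{\eta\,F[u,t)}{(1-2\epsilon)m}\Big).$$

*(c) $\Pr[\pi\text{ is accused}]\le\epsilon^3\big(\tfrac{\eta}{m}\,\mathbb E F[u,\tau')+1\big)$.*

*Proof.* We have $\nu_\pi/\nu_p\le k/\gamma$, and a batch has loss at most $m+1$. So $0\le y_\pi\le G$. A completed batch satisfies $\langle p,y\rangle\ge1$, since this quantity is its loss divided by $m$. Apply Lemma 4.2 with $h_t=(\gamma/k)\,\ell_t\nu_\pi/\nu_p$. Conditionally on the history before the batch, it gives
$$\mathbb E\,y_\pi\le\frac1m\,\mathbb E\sum_{t\in\text{batch}}\langle\nu_\pi,\ell_t\rangle+\epsilon. \tag{4}$$
The same holds for a batch truncated at a fixed time. The expected number of batches begun in the visit is at most $1/(1-e^{-\eta})\le1+1/\eta$.

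(a) The expected loss is at most $\Delta+(m+1)(1+1/\eta)\le(1+4\epsilon)m/\eta$.

(b) Consider the run that ignores the coins and stops only at an accusation. Let $n$ be the number of batches it completes before step $t$, and let $Y$ be the scores after these batches. Every score is at most $\Lambda+G$.

On losses in $[0,G]$, exponential weights has regret at most $\zeta^{-1}\ln k+\zeta G^2n/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence
$$n\le\sum_{\text{batches}}\langle p,y\rangle\le Y_\pi+\zeta^{-1}\ln k+\epsilon n+\gamma(\Lambda+G).$$
At most $n+1$ batches begin before step $t$, so (4) gives $\mathbb EY_\pi\le F[u,t)/m+\epsilon(\mathbb En+1)$. By the choice of $\Lambda$,
$$(1-2\epsilon)\,\mathbb En\le F[u,t)/m+2\gamma\Lambda.$$

The first $n$ coins all say "continue" with probability $\mathbb Ee^{-\eta n}\ge e^{-\eta\mathbb En}$. When they do, the real visit has either made an accusation or is still running at step $t$. The claim follows because $2\eta\gamma\Lambda/(1-2\epsilon)\le4\epsilon$.

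(c) By (4), the final score satisfies $\mathbb EY_\pi\le\mathbb EF[u,\tau')/m+\epsilon(1+1/\eta)$. Apply Markov's inequality and use $1/\Lambda=\epsilon^3\eta$. ∎

### 4.3 Moving between regions

We now extend the harmonic-mean calculation to rates that vary arbitrarily with time. Fix $U$ and $\pi\in U$, and write $b=b_U$ and $w=w_\pi$. For regions with $w(C)>0$, put
$$g_C[u,t)=\frac{\eta}{(1-2\epsilon)m}\sum_{u\le i<t}\langle\nu^C_\pi,\ell_i\rangle.$$

An *ideal visit* starting at $u\le T$ draws $C\sim b$ and then an end time $\tau\in\{u+1,\dots,T+1\}$. If $w(C)=0$, then $\tau=u+1$. Otherwise
$$\Pr[\tau>t\mid C]=e^{-g_C[u,t)}\qquad(u\le t\le T).$$
If $\tau\le T$, the next ideal visit starts at $\tau$. Let $V_U(u)$ be the expected number of ideal visits when the first starts at $u$, with $V_U(T+1)=0$. Thus
$$V_U(u)=1+\mathbb E\,V_U(\tau). \tag{5}$$
This deterministic function is used only in the analysis.

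**Lemma 4.4.** *The function $V=V_U$ has the following properties.*

*(a) It is nonincreasing.*

*(b) For $u\le t\le T+1$,*
$$V(u)-V(t)\le\frac{\rho\,\eta}{(1-2\epsilon)m}\sum_{u\le i<t}\langle\mu_\pi,\ell_i\rangle+O(1).$$

*(c) The progress $\Gamma=V(u)-V(\tau)$ of an ideal visit satisfies $\mathbb E\min\{\Gamma,1/\epsilon\}\ge1-\epsilon/b_{\min}$.*

*Proof.* (a) We have $V(T)=1\ge V(T+1)$. The end time is stochastically increasing in the start time, so the claim follows from (5) by backward induction.

(b) Assume $u<t$. Start the ideal process at $u$, and let $\alpha_i$ be the probability that a visit starts at time $i$. By (a), $V(u)-V(t)\le\sum_{u\le i<t}\alpha_i$.

In the rest of this part, $C$ ranges over regions with $b(C)w(C)>0$. Define
$$f_i(C)=\sum_{j=u}^i\alpha_j\,e^{-g_C[j,i)}>0.$$
Then $b(C)f_i(C)$ is the probability that step $i$ belongs to a visit to $C$. Hence $\sum_Cb(C)f_i(C)\le1$. Cauchy–Schwarz and Lemma 3.2 give
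$$\sum_C\frac{w(C)}{f_i(C)}\ge\frac1\rho. \tag{6}$$

For $i>u$ we have $f_i(C)=\alpha_i+e^{-g_C[i-1,i)}f_{i-1}(C)$. The inequality $1-x\le-\ln x$ then yields
$$\frac{\alpha_i}{f_i(C)}\le g_C[i-1,i)+\ln f_i(C)-\ln f_{i-1}(C).$$
Since $\alpha_u=f_u(C)=1$ and $f_i(C)\le1/b_{\min}$, summing gives
$$\sum_{u\le i<t}\frac{\alpha_i}{f_i(C)}\le g_C[u,t)+1+\ln\frac1{b_{\min}}.$$
Multiply by $w(C)$ and sum over $C$. The claim follows from (6) and $\sum_Cw(C)\nu_\pi^C\le\mu_\pi$.

(c) By (a) and (5), $\Gamma\ge0$ and $\mathbb E\Gamma=1$. In particular $\mathbb E[\Gamma\mid C]\le1/b_{\min}$, whatever the start time.

Let $t$ be the largest time with $V(u)-V(t)\le1/\epsilon$. The event $\Gamma>1/\epsilon$ is the event $\tau>t$, and it has probability at most $\epsilon$. On this event $\Gamma-1/\epsilon\le V(t)-V(\tau)$. Given $C$ and $\tau>t$, the time $\tau$ is distributed as the end of an ideal visit to $C$ started at $t$. Therefore $\mathbb E(\Gamma-1/\epsilon)_+\le\epsilon/b_{\min}$. ∎

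### 4.4 Putting it together

> **Algorithm 2: Small-loss algorithm for communicating MDPs**
>
> Repeat the following *epoch* until the interaction ends.
>
> 1. Set $U=\Pi$.
> 2. While $U\neq\emptyset$ and this epoch has had fewer than $\epsilon^{-2}$ visits: draw $C\sim b_U$, run Visit$(U,C)$, and remove the accused policy, if any, from $U$.

*Proof of Theorem 4.1.* Let $\pi$ be a best policy, and put $\Phi=\frac\eta m\sum_t\langle\mu_\pi,\ell_t\rangle$. Let $X\le T$ be the number of visits, and let $R$ be the number of times $\pi$ is accused. Write $\Sigma=\Phi+\mathbb EX$.

Visits occupy disjoint intervals, and $\nu_\pi^C\le\mu_\pi/w_{\min}$. So Lemma 4.3(c) gives $\mathbb ER=O(\epsilon^3)\Sigma$. Every epoch but the last either has $\epsilon^{-2}$ visits or accuses $\pi$. Hence
$$\mathbb E[\text{number of epochs}]\le\epsilon^2\,\mathbb EX+\mathbb ER+1\le O(\epsilon^2)\Sigma+1. \tag{7}$$
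Each epoch contains at most $k$ accusations. It also splits into at most $k$ runs of visits during which $U$ is constant.

Call a visit *good* if $\pi\in U$ when it starts. At least $X-\epsilon^{-2}R$ visits are good. The *progress* of a good visit occupying $[u,\tau')$ is $\Gamma'=V_U(u)-V_U(\tau')\ge0$. We bound the expected total progress from both sides.

Within a run, progress telescopes. By Lemma 4.4(b) and (7), the expected total is at most
$$\rho\Phi+O(\epsilon)\Sigma+O(1).$$

For the other direction, condition on the history before a good visit draws its region. Let $\beta$ be the probability that this visit makes an accusation. Since $V_U$ is nonincreasing, for each $y\ge0$ there is a time $t$ such that $\{\Gamma>y\}=\{\tau>t\}$ and $\{\Gamma'>y\}=\{\tau'>t\}$. Use Lemma 4.3(b) when $w_\pi(C)>0$, and use $\tau'\ge u+1$ otherwise. Averaging over $C$ gives
$$\Pr[\Gamma'>y]\ge e^{-4\epsilon}\Pr[\Gamma>y]-\beta.$$
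Integrate over $0\le y\le1/\epsilon$. By Lemma 4.4(c), $\mathbb E\Gamma'\ge1-O(\epsilon)-\beta/\epsilon$. Summing over good visits and using (7), the expected total progress is at least
$$\mathbb EX-O(\epsilon)\Sigma-O(1/\epsilon).$$

For small $\epsilon$, the two bounds give $\mathbb EX\le(\rho+O(\epsilon))\Phi+O(1/\epsilon)$. By Lemma 4.3(a), $L(\mathcal A)\le(1+4\epsilon)(m/\eta)\,\mathbb EX$. By (1), $(m/\eta)\Phi\le L^*+c_0$. The theorem follows. ∎

## 5 The Lower Bound

We now show that $\rho(M)$ cannot be improved for any MDP. Let $\log^*$ denote the iterated logarithm.

**Theorem 5.1.** *Let $0\le r<\rho(M)$. There are $c,c'>0$ such that the following holds for all sufficiently large $L$ and all $T$ with $\log^*T\ge c'L$. For every algorithm $\mathcal A$ there is a $\{0,1\}$-valued loss sequence with*
$$L^*\le L\qquad\text{and}\qquad L(\mathcal A)>rL^*+cL.$$
*This holds even if $\mathcal A$ knows $T$ and $L$ and observes the whole vector $\ell_t(s_t,\cdot)$.*

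### 5.1 Construction

Fix $U$ and $q$ attaining the maximum in (3). For $\xi>0$, put
$$u_\pi(C)=\sqrt{w_\pi(C)+\xi},\qquad v(C)=\sum_{\pi\in U}q_\pi u_\pi(C).$$
Choose $\xi$ so small that $r\|v\|^2<1$. Define the rates $\theta_\pi(C)=\kappa\,v(C)/u_\pi(C)$, where $\kappa\in(0,1]$ is small enough that $\sum_C\theta_\pi(C)\le1$ for all $\pi\in U$. Then
$$\sum_\pi\frac{q_\pi}{\theta_\pi(C)}=\frac1\kappa\quad\text{for every }C,\qquad\quad\sum_\pi q_\pi\sum_C\theta_\pi(C)\,w_\pi(C)\le\kappa\|v\|^2. \tag{8}$$

Set $c=\kappa(1-r\|v\|^2)/4$ and $n=\lfloor L-c_0\rfloor$. For the rest of the section, suppose for contradiction that
$$L(\mathcal A)\le rL^*+cL\quad\text{for all }\{0,1\}\text{-valued losses with }L^*\le L. \tag{9}$$

The *base loss* is $1$ on pairs outside $E_U$ and $0$ on pairs in $E_U$. For bookkeeping, assign all nodes that belong to no region to one fixed region. All their actions have base loss $1$. Let $C_t$ be the agent's region at time $t$. If $C_t\ne C_{t'}$ for some $t<t'$, then the agent has paid a base loss during $[t,t')$.

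We modify the base loss at $n$ times $t_1<\dots<t_n$. Each time $t_i$ has a *label* $\lambda_i\in\mathcal C_U\cup\{\bot\}$. At time $t_i$, every action at every node of region $\lambda_i$ has loss $1$. The label $\bot$ changes nothing. By (1), with $w_\pi(\bot)=0$,
$$L^*\le\sum_iw_\pi(\lambda_i)+c_0\le L\qquad\text{for every }\pi\in U. \tag{10}$$
Index $i$ is a *hit* if $C_{t_i}=\lambda_i$. Each hit costs the agent $1$.

A *scripted player* draws $(\sigma_1,\dots,\sigma_n)\in\mathcal C_U^n$ in advance from a distribution $Q$. After $j-1$ hits, it sits in region $\sigma_j$ until the next hit. For suitably chosen times, $\mathcal A$ behaves like such a player.

**Lemma 5.2.** *There is a constant $c'$ such that, if $\log^*T\ge c'L$, there are times $t_1<\dots<t_n\le T$ and a distribution $Q$ with the following property. For every label sequence, the laws of the set of hits under $\mathcal A$ and under the scripted player are within $1/n$ in $\ell_1$ distance.*

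### 5.2 Analysis

*Proof of Theorem 5.1.* Fix the times and $Q$ from Lemma 5.2. Draw $\pi\sim q$. Given $\pi$, draw an infinite i.i.d. label sequence with $\Pr[\lambda_i=C]=\theta_\pi(C)$. Let $K_j$ be the scripted player's number of hits among the first $j$ labels.

Apply (9) and (10) to the losses in which all labels after the $j$-th are replaced by $\bot$. This replacement does not affect the hits among the first $j$ labels. Averaging, and using Lemma 5.2 and (8), we get
$$\mathbb EK_j\le r\big(j\kappa\|v\|^2+c_0\big)+cL+1\qquad(1\le j\le n). \tag{11}$$

For $i\le n$, let $\tau_i$ be the index of the scripted player's $i$-th hit, and put $\tau_0=0$. Given $\pi$ and the script, $\tau_i-\tau_{i-1}$ is geometric with mean $1/\theta_\pi(\sigma_i)$. The script is independent of $\pi$, so (8) gives $\mathbb E\tau_i=i/\kappa$. By Jensen's inequality and comparison with an integral,
$$\sum_{j=1}^n\mathbb EK_j=\sum_{i=1}^n\mathbb E(n+1-\tau_i)_+\ \ge\ \sum_{i=1}^n\Big(n+1-\frac i\kappa\Big)_+\ \ge\ \frac{\kappa(n+1)^2}{2}-(n+1).$$

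Compare this with the sum of (11) over $j$, and divide by $n+1$. We obtain
$$2cn=\frac\kappa2\big(1-r\|v\|^2\big)\,n\le2+rc_0+cL.$$
Since $n\ge L-c_0-1$, this is false for large $L$. So (9) fails. ∎

We use Ramsey's theorem in the following form (Erdős and Rado, 1952). For all $j\le h$ and $\chi$, there is a $T_0$ with $\log^*T_0=O(j+\log^*(\chi h))$ and the following property. Every $\chi$-colouring of the $j$-subsets of $\{1,\dots,T_0\}$ has a set of size $h$ whose $j$-subsets all have the same colour.

*Proof of Lemma 5.2.* Couple all runs of $\mathcal A$ by drawing its coins in advance, together with a next state for every time, state and action. For a set $Z$ of at most $n$ times, the *$Z$-run* uses the losses that equal $1$ everywhere at times in $Z$ and equal the base loss otherwise. Let $C_t(Z)$ be its region at time $t$. This depends on $Z$ only through $Z\cap[1,t)$. By (1) these losses have $L^*\le n+c_0\le L$. So by (9), the $Z$-run has expected loss at most $(r+c)L$.

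For a tuple $z=(z_1<\dots<z_{n+1})$, write $Z_j=\{z_1,\dots,z_j\}$. Let $Q_z$ be the law of $\big(C_{z_1}(Z_0),\dots,C_{z_n}(Z_{n-1})\big)$, and let
$$p_j(z)=\Pr\big[C_{z_{j+1}}(Z_j)\ne C_{z_{j+2}}(Z_j)\big]\qquad(0\le j<n).$$
Set
$$\delta=\frac{1}{n2^n\,(n2^n+|S|^n)},\qquad h=2n+2+\Big\lceil\frac{(r+c)L}{\delta}\Big\rceil.$$
Colour $z$ by the integer parts of all the numbers $Q_z(\sigma)/\delta$ and $p_j(z)/\delta$. The number of colours and $h$ are at most doubly exponential in $O(n)$. So, for a large enough $c'$, there is a set $\mathcal H=\{t_1<\dots<t_h\}\subseteq\{1,\dots,T\}$ whose $(n+1)$-tuples all have the same colour. We use its first $n$ elements as the times, and we let $Q=Q_z$ for one tuple $z$ from $\mathcal H$.

*Step 1: the agent rarely changes region between hits.* We claim that $p_j(z)<\delta$ for all $j$ and all tuples $z$ from $\mathcal H$. If not, then some $j$ has $p_j(z)\ge\delta$ for every such tuple. Consider the tuples
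$$(t_1,\dots,t_j,\ t_i,t_{i+1},\dots,t_{i+n-j}),\qquad i=j+1,\dots,j+h-n.$$
They show that the $\{t_1,\dots,t_j\}$-run has expected loss at least $\delta$ in each of the $h-n$ disjoint intervals $[t_i,t_{i+1})$. But $(h-n)\delta>(r+c)L$, a contradiction.

Let $\mathcal G$ be the event that $C_{t_i}(Z)=C_{t_{i+1}}(Z)$ for all $i\le n$ and all $Z\subseteq\{t_1,\dots,t_{i-1}\}$. Each set $Z\cup\{t_i,t_{i+1}\}$ is an initial segment of a tuple from $\mathcal H$. Hence $\Pr[\mathcal G]\ge1-n2^n\delta$.

*Step 2: comparison with the script.* Fix the labels and a set $I=\{i_1<\dots<i_j\}\subseteq\{1,\dots,n\}$. Put $Z=\{t_{i_1},\dots,t_{i_j}\}$. As long as the real run's hits agree with $I$, it receives the same feedback as the $Z$-run. By induction on $i$, the real run therefore has hit set $I$ exactly when
$$\{i\le n:\ C_{t_i}(Z)=\lambda_i\}=I. \tag{12}$$

Put $i_0=0$ and $i_{j+1}=n+1$, and let $\sigma_l=C_{t_{i_l}}(Z)$ for $1\le l\le\min\{j+1,n\}$. On $\mathcal G$, we have $C_{t_i}(Z)=\sigma_l$ whenever $i_{l-1}<i\le i_l$. So on $\mathcal G$, condition (12) says precisely that a script beginning with these $\sigma_l$ has hit set $I$.

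The joint law of these $\sigma_l$ is a marginal of $Q_z$, for a tuple $z$ from $\mathcal H$ that begins with $t_{i_1},\dots,t_{i_j},t_{n+1}$. By the colouring, $Q_z$ and $Q$ differ by at most $|S|^n\delta$ on every event. Thus the two players' probabilities of the hit set $I$ differ by at most $(n2^n+|S|^n)\delta$. Summing over the $2^n$ sets $I$ gives $1/n$. ∎

The two theorems also determine when a horizon-free small-loss regret bound exists.

**Corollary 5.3.** *Let $\mathrm{Reg}(L)$ be the supremum over $T$ of the minimax value of $L(\mathcal A)-L^*$, under bandit feedback, on sequences with $L^*\le L$. As $L\to\infty$:*

- *if $\rho(M)=1$, then $\mathrm{Reg}(L)=O(L^{1-a})$ for some $a=a(M)>0$;*
- *if $\rho(M)>1$, then $\mathrm{Reg}(L)=\Theta(L)$.*

*Proof.* In the first case, use Theorem 4.1 with $1/\epsilon=\lceil L^a\rceil$ and $a$ small. In the second case, use it with a fixed $\epsilon$, and use Theorem 5.1 with $r=1$. ∎

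## 6 Evaluating the Price

In this section $\Pi$ is the class of all deterministic stationary policies.

### 6.1 Deterministic Transitions

Say that two policies *meet* if, started together at $s_1$, they occupy the same state at infinitely many times.

**Theorem 6.1.** *If the transitions are deterministic, then $\rho(M)$ is the largest size of a set of policies no two of which meet.*

*Proof.* Each $\mu_\pi$ is supported on a single cycle of nodes, so each $w_\pi$ is a point mass. Giving equal weight to all regions shows that $\rho_U=|\mathcal C_U|$. Two policies meet exactly when their cycles share a node. So policies from different regions never meet, and $j$ pairwise non-meeting policies form a set with $j$ regions. ∎

For example, the complete graph with self-loops has $\rho(M)=|S|$. With full information, the factor for the same MDP is one.

### 6.2 Stochastic Transitions

Without periodicity, the price is still an integer.

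**Theorem 6.2.** *Suppose that every recurrent class of every policy is aperiodic. Then $\rho(M)$ is the largest number of recurrent classes of a single policy. In particular, ergodic MDPs have $\rho(M)=1$.*

*Proof.* Call this largest number $j$. By aperiodicity, each region of a set $U$ contains $R\times\mathbb Z_N$ for some recurrent class $R$ of some policy. Different regions give disjoint classes, and one policy can realize all these classes at once. Hence $\rho_U\le|\mathcal C_U|\le j$.

Conversely, take a policy with recurrent classes $R_1,\dots,R_j$. Define $\pi_i$ to agree with it on $R_i$. At every other state, let $\pi_i$ choose an action that decreases the graph distance to $R_i$ with positive probability. Then $\pi_i$ ends in $R_i$ almost surely. The set $\{\pi_1,\dots,\pi_j\}$ gives a noiseless channel with $j$ outputs, so $\rho(M)\ge j$. ∎

A stationary policy can always choose the class in which it settles, but it may have only noisy control over the phase. That noise can be arbitrary. For a finite channel $W$, write
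$$R_0(W)=-\ln\min_q\sum_j\Big(\sum_aq_a\sqrt{W(j\mid a)}\Big)^2$$
for its cutoff rate.

**Theorem 6.3.** *For every finite channel $W$ with $d\ge2$ outputs, there is a communicating MDP with $d+1$ states and a "do nothing" action such that*
$$\rho(M)=1+e^{R_0(W)}.$$

*Proof.* The states are a hub, which is the start state, and the elements of $\mathbb Z_d$. At the hub the agent can wait, or it can choose an input $a$ and move to $j$ with probability $W(j\mid a)$. At $j$ it can advance to $j+1$, or it can try to leave. Leaving moves it to the hub with probability $1/2$ and otherwise keeps it at $j$. Duplicate actions as needed, so that all states have the same action set.

There are three kinds of policies.

1. A policy that waits is supported on the hub, at all phases.
2. A policy that chooses $a$ and never leaves runs around $\mathbb Z_d$. The $d$ entry points give disjoint cycles of nodes, with weights $W(\cdot\mid a)$.
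3. Any other policy has a single, aperiodic recurrent class, which contains the hub and a state of $\mathbb Z_d$. Its support is connected and contains these two states at all phases.

If $U$ contains a policy of the third kind, then $U$ has one region and $\rho_U=1$. Otherwise, the largest $\rho_U$ comes from including all policies of the first two kinds. With $x$ the total weight of the waiting policies,
$$\frac1{\rho(M)}=\min_{0\le x\le1}\Big(x^2+(1-x)^2e^{-R_0(W)}\Big)=\frac1{1+e^{R_0(W)}}.\qquad∎$$

A binary symmetric channel with crossover probability $p$ thus gives a three-state MDP whose optimal factor is
$$1+\frac{2}{1+2\sqrt{p(1-p)}}.$$
This takes every value in $[2,3]$. Each of these MDPs satisfies the assumption of Chandrasekaran and Tewari, so its factor under full information is one.

## 7 Conclusion

We determined how far horizon-free small-loss guarantees for communicating MDPs extend to bandit feedback. For every MDP, the factor one must be replaced by $\rho(M)$, and any larger factor suffices.

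Three questions remain. First, our additive term depends on the transition probabilities and can be very large. Can it be made polynomial in $|S|$, $|A|$ and $1/\epsilon$ for deterministic MDPs, with an efficient algorithm? Second, when $\rho(M)=1$, what is the best exponent in Corollary 5.3? Third, seeing all losses at the current state does not lower the price. What is the least additional feedback that removes it?
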